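\documentclass{article}

\usepackage{amsthm}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{fullpage}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{observation}[theorem]{Observation}
\newcommand{\E}{\mathbb{E}}

\title{Sealed Noisy Tests as a Remedy for Unequal Access to Population-Level Signaling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A school that signals strategically can place more students at a university than an identical school that reveals its grades. Immorlica, Ligett and Ziani showed that a standardized test can widen this gap. We ask how far a given test can narrow it, if the testing agency may add noise to the score and withhold it from schools. As in their model, types are binary, the university gains $1$ from a qualified student and loses $1$ from an unqualified one, and grades and scores are independent given the type. Grades and tests are otherwise arbitrary.

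For every informative but imperfect test, the best ratio of admissions that can be guaranteed for all schools lies between $1+1/D$ and $1+1/(D-1)$, where $D$ is the test's smallest diagnostic odds ratio. The upper bound is achieved by degrading the score to the type plus logistic noise and showing it only to the university. A school whose grades never imply odds above $D$ then gains nothing from signaling, and no less informative test has this property. The guarantees persist when schools compete for limited seats at commonly ranked universities. For finitely many types we construct an analogous test, and show that its form is locally forced among smooth tests with regular admission cutoffs.
\end{abstract}

\section{Introduction}

People are often evaluated through reports written by an institution that wants them to succeed. Schools describe their students and employment agencies describe their candidates. When only some institutions know how to shape these reports, equally qualified populations receive unequal opportunities, even if nobody lies and the decision-maker is unbiased.

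Immorlica, Ligett and Ziani~\cite{ILZ} identified this source of inequality in a model of university admissions. A \emph{revealing} school forwards its grades. A \emph{strategic} school pools weak students with strong ones, and can double its admissions by doing so. The obvious remedy is a standardized test, and their main finding is that this remedy can backfire. Their work leaves open whether a test can be used in a way that reliably removes the advantage, how good the test has to be, and what happens when seats are scarce.

In this paper, we treat the reporting of the test as a design problem. The testing agency has a fixed, imperfect test. It may \emph{garble} the score, that is, add noise before reporting it. It may also \emph{seal} the score, so that schools cannot condition on it, for instance by collecting recommendations before the exam. Nothing else changes. Schools may use any signaling scheme, and the university acts optimally on what it sees, without quotas or commitments.

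Neither step suffices alone. Suppose that no score proves a student to be qualified. If the test is public, then however it is garbled, the worst-case ratio between the two schools' admissions is at least $2$. If it is sealed but has finitely many scores, the worst-case ratio is infinite.

Together, the two steps work well. Under a sealed test, a school that adds a weak student to a pool raises the score that everyone in the pool must reach. When the score is the type plus \emph{logistic} noise, the number admitted from a pool is exactly linear in its composition, as long as the score affects the decision. Moving students between such pools achieves nothing.

Our main result is that this is close to the best use of any test. Let $D$ be the smallest diagnostic odds ratio of the test over all pass marks, and let $\rho^*$ be the smallest ratio of admissions that garbling and sealing can guarantee for all schools. In the binary-type model of~\cite{ILZ}, with arbitrary grades and tests that are independent given the type, and for $1<D<\infty$,
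\[
1+\frac1D\;\le\;\rho^*\;\le\;1+\frac1{D-1}.
\]
The agency achieves the upper bound without knowing anything about the schools. For example, take a test with Gaussian noise that misclassifies $10\%$ of students. Published, it allows a strategic school an advantage approaching $100\%$. Garbled and sealed, it allows at most $1.25\%$, and no garbling can guarantee less than $1.23\%$.

\paragraph{Summary of contributions}
Section~\ref{sec:limits} shows the limits of garbling alone and of sealing alone. Section~\ref{sec:utility} analyzes the sealed logistic test. Section~\ref{sec:optimal} proves that it is the least informative test that equalizes admissions for all schools of a given maximum confidence, and proves the lower bound above. Section~\ref{sec:consequences} shows that, for Gaussian tests, the unavoidable inequality is of the order of the \emph{square} of the error rate. Section~\ref{sec:capacity} treats limited capacity, a direction proposed in~\cite{ILZ}: revealing is a dominant strategy for each school whose grades imply odds of at most $D$. Section~\ref{sec:types} extends the construction, though not the lower bound, to finitely many types.

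\section{Related work}

The model builds on Bayesian persuasion~\cite{KG}. We use the standard fact from that work that a sender whose payoff is convex in the induced belief can do no better than full disclosure. Strategic grading in placement markets is studied in~\cite{OS,BC,BDT}. The closest work is~\cite{ILZ}, which introduced the comparison between strategic and revealing schools and analyzed a fixed, public, binary test.

A sealed score is private information of the receiver. Persuasion of privately informed receivers is studied in~\cite{RS,KMZL,K18,GS}. In particular, Kolotilin~\cite{K18} shows that more precise private information can hurt the receiver, and Guo and Shmaya~\cite{GS} solve the sender's problem when that information is monotonically related to the state. Kolotilin, Corrao and Wolitzky~\cite{KCW} characterize when full disclosure is optimal, and the proof of our Theorem~\ref{thm:unique} uses a first-order condition of the kind they derive. Curello and Sinander~\cite{CS} characterize the payoff changes that induce more disclosure. These papers take the receiver's information as given. To our knowledge, the least informative signal that removes the gain from persuasion, and the best guarantee obtainable by garbling a given signal, have not been identified before.

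Other work gives the receiver different instruments. Tsakas, Tsakas and Xefteris~\cite{TTX} induce disclosure by letting the receiver commit to costly changes in his own payoffs. Kr\"ahmer~\cite{Kr} secretly randomizes the sender's information in cheap talk. In~\cite{BRV,MM} the receiver buys information after hearing the sender. With entropy costs, choices then take a logit form~\cite{MMc} and acceptance is linear in the interim belief wherever the receiver learns. That linearity comes from an experiment that changes with the signal, whereas our test is fixed in advance.

The idea of designing information so that a strategic party becomes indifferent appears in Roesler and Szentes~\cite{RSz} for monopoly pricing and in Perez-Richet and Skreta~\cite{PS} for falsifiable tests. Withholding information or adding noise is also known to help when individuals manipulate their own data~\cite{Ball,BG}. In our setting, nobody manipulates the test.

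\section{Model}\label{sec:model}

A student has a type $t\in\{0,1\}$, with $\Pr[t=1]=p\in(0,1)$. Her school observes a grade $g$. We identify a \emph{school} with the joint distribution of $(t,g)$, which is arbitrary and commonly known.\footnote{Grades, signals and scores take values in standard Borel spaces. We write $a^+=\max(a,0)$.} Let $X=\Pr[t=1\mid g]$. We call $X/(1-X)$ the \emph{odds} of the grade. A school has \emph{confidence at most $B$} if these odds are almost surely at most $B$, and it has \emph{accurate grades} if $g=t$. The binary grades of accuracy $q\in[1/2,1)$ in~\cite{ILZ} have confidence $pq/((1-p)(1-q))$.

A \emph{test} $S$ draws a score $s$ from a distribution $P_t$. We write $f_0,f_1$ for the densities with respect to a common measure, and omit that measure from integrals. As in~\cite{ILZ}, we assume the following throughout.

\begin{assumption}\label{as:indep}
The grade and the score are independent conditional on the type.
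\end{assumption}

A school commits to a randomized \emph{signaling scheme} that produces a signal $\sigma$. The scheme may depend on $(g,s)$ if the test is \emph{public}, and only on $g$ if it is \emph{sealed}. The university knows the scheme and observes $(\sigma,s)$. It gains $1$ from admitting type $1$ and loses $1$ from admitting type $0$, so it admits a student when her posterior odds are at least $1$.

A school's utility is the fraction of its students admitted. We write $U_r$ for the utility of revealing ($\sigma=g$) and $U_s$ for the supremum over all schemes. A test is \emph{neutral} for a school if $U_s=U_r$. The false positive rate is the probability that a type-$0$ student is admitted, and the false negative rate is the probability that a type-$1$ student is rejected.

A \emph{garbling} of $S$ is a test obtained by applying a known randomized map to the score. The university sees only the output of this map. Let $\rho(S)$ be the smallest $\rho\ge 1$ such that $U_s\le\rho\,U_r$ for every school when $S$ is sealed, or $\infty$ if there is none. Our object of study is
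\[
\rho^*(S)=\inf\{\rho(S') : S' \text{ is a garbling of } S\}.
\]
Showing a school some or all of the score leaves $U_r$ unchanged and cannot lower $U_s$. Lower bounds on $\rho^*$ therefore apply to public and partly sealed tests too.

\paragraph{Pools.} Fix a sealed test. Consider a pool of students who share a signal, with mass $x_1$ of type $1$ and mass $x_0$ of type $0$. The university admits those with a score in $A=\{x_1f_1\ge x_0f_0\}$. The admitted mass and the university's utility are
\begin{align*}
V(x_1,x_0)&=x_1P_1(A)+x_0P_0(A),\\
W(x_1,x_0)&=x_1P_1(A)-x_0P_0(A)=\int(x_1f_1-x_0f_0)^+.
\end{align*}
Both are homogeneous of degree one, and $W$ is convex and non-negative. We abbreviate $V(r)=V(r,1)$ and $W(r)=W(r,1)$. Note that $0\le V(r)\le\min(2r,1+r)$ and $(r-1)^+\le W(r)\le r$. A scheme has utility $\E[V(Y,1-Y)]$, where $Y=\Pr[t=1\mid\sigma]=\E[X\mid\sigma]$.

\paragraph{The quality of a test.} The \emph{error rate} of $S$ is $\eta=\frac12\int\min(f_0,f_1)$, the least probability of misclassification under equal priors. Let $\beta_S(\alpha)$ be the highest pass rate of type $1$ among randomized pass/fail rules that pass type $0$ with probability $\alpha$. Define
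\[
D(S)=\inf_{0<\alpha<1}\ \frac{\beta_S(\alpha)}{1-\beta_S(\alpha)}\cdot\frac{1-\alpha}{\alpha}.
\]
The expression being minimized is known as the diagnostic odds ratio~\cite{Glas}. Since $\beta_S$ is concave, $1<D(S)<\infty$ unless the test is uninformative or perfect. We use the following classical result.

\begin{theorem}[Blackwell~\cite{Bl}]\label{thm:blackwell}
For tests on two types, the following are equivalent: $S'$ is a garbling of $S$; $\beta_{S'}(\alpha)\le\beta_S(\alpha)$ for all $\alpha\in(0,1)$; and $W_{S'}(r)\le W_S(r)$ for all $r>0$.
\end{theorem}

In particular, garbling cannot raise $D$ or lower $\eta$. The next observation is proved in Appendix~\ref{app:binary}.

\begin{observation}\label{obs:examples}
Let $1/2<\delta<1$. The binary test of~\cite{ILZ}, which reports the type correctly with probability $\delta$, has $D=\delta/(1-\delta)$. A test that reports the type plus Gaussian noise, with error rate $1-\delta$, has $D=(\delta/(1-\delta))^2$.
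\end{observation}

\section{The limits of garbling alone and sealing alone}\label{sec:limits}

We first explain why the intervention has two parts. A test has \emph{no conclusive pass} if $P_1$ is absolutely continuous with respect to $P_0$. Garbling preserves this property. Both lemmas below are proved in Appendix~\ref{app:binary}.

\begin{lemma}[Public tests]\label{lem:public}
Consider a public test with error rate $\eta$.
\begin{enumerate}
\item[(a)] A school with accurate grades and $p\le1/2$ has $U_s/U_r\ge1+2\eta$. If the test has no conclusive pass, this ratio tends to $2$ as $p\to0$.
\item[(b)] Let $B>1$. If the test is neutral for all two-grade schools with odds in $[1/B,B]$, then $f_1/f_0\notin(1/B,B)$ almost surely, and $\eta\le1/(B+1)$.
\end{enumerate}
\end{lemma}

Thus a public test is neutral for these schools only when its scores are so decisive that the university can ignore their grades.

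\begin{lemma}[Sealed tests with finitely many scores]\label{lem:finite}
If $S$ has finitely many scores and no conclusive pass, then $\rho(S)=\infty$.
\end{lemma}

\section{Intervention: Sealed logistic test}\label{sec:logistic}

For $D>1$, the \emph{logistic test} $\Lambda_D$ reports
\[
s=t\ln D+Z,\qquad \Pr[Z\ge c]=\frac1{1+e^{c}}.
\]
The pass mark $c$ gives pass rates $\alpha=1/(1+e^c)$ and $\beta=D/(D+e^c)$. The likelihood ratio at $c$ is
\begin{equation}\label{eq:lr}
\frac{f_1(c)}{f_0(c)}=D\Big(\frac{1+e^c}{D+e^c}\Big)^2=\frac{\beta^2}{D\alpha^2},
\end{equation}
which increases strictly from $1/D$ to $D$. Pass marks are therefore the optimal pass/fail rules, and each has odds ratio exactly $D$. Theorem~\ref{thm:blackwell} gives the following.

\begin{observation}\label{obs:garble}
$\Lambda_D$ is a garbling of $S$ if and only if $D\le D(S)$.
\end{observation}

For the binary test with $D=\delta/(1-\delta)$, the garbling is explicit. With $f_0,f_1$ the two logistic densities, the agency replaces a pass by a draw from $(Df_1-f_0)/(D-1)$ and a fail by a draw from $(Df_0-f_1)/(D-1)$.

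We can now state our main theorem, which is proved in the next two subsections.

\begin{theorem}\label{thm:main}
Let $S$ be any test with $1<D=D(S)<\infty$. Then
\[
1+\frac1D\;\le\;\rho^*(S)\;\le\;\rho(\Lambda_D)\;\le\;1+\frac1{D-1}.
\]
The lower bound holds even if only schools with two grades are considered.
\end{theorem}

\subsection{Utility and error rates under the logistic test}\label{sec:utility}

\begin{lemma}[Admissions are linear]\label{lem:linear}
Under the sealed test $\Lambda_D$,
\[
V(x_1,x_0)=\min\Big\{x_1+x_0,\ \frac{(Dx_1-x_0)^+}{D-1}\Big\}.
\]
Moreover, $W(r)=(\sqrt{Dr}-1)^2/(D-1)$ for $r\in[1/D,D]$, and $W(r)=(r-1)^+$ otherwise.
\end{lemma}

\begin{proof}
Pools of a single type are immediate, so by homogeneity consider the pool $(r,1)$. By~\eqref{eq:lr}, nobody is admitted if $r\le1/D$ and everybody is admitted if $r\ge D$, in agreement with the formulas. In between, the university's pass mark satisfies $r\beta^2=D\alpha^2$, that is, $\alpha/\beta=\sqrt{r/D}$. Every pass mark also satisfies $D/\beta-1/\alpha=D-1$. Multiplying this identity by $r\beta$, and then by $\alpha$, gives
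\[
(D-1)\,r\beta=Dr-\sqrt{Dr},\qquad (D-1)\,\alpha=\sqrt{Dr}-1.
\]
The sum of these is $(D-1)V(r)$ and their difference is $(D-1)W(r)$.
\end{proof}

With limited capacity in mind, we also allow the university to be more selective. It uses \emph{standard} $\lambda\ge1$ if it admits a student when her posterior odds are at least $\lambda$. Write $U^\lambda_\sigma$ and $U^\lambda_r$ for the resulting utilities of a scheme $\sigma$ and of revealing. The model of Section~\ref{sec:model} has $\lambda=1$.

\begin{theorem}\label{thm:upper}
Under the sealed test $\Lambda_D$, for every school, every scheme $\sigma$ and every standard $\lambda\ge1$:
\begin{enumerate}
\item[(a)] $U^\lambda_\sigma\le\frac{D}{D-1}U^\lambda_r$;
\item[(b)] if the school has confidence at most $\lambda D$, then $U^\lambda_\sigma\le U^\lambda_r$;
\item[(c)] if, in addition, $\lambda>1$, then every optimal scheme has the same false positive and false negative rates as revealing.
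\end{enumerate}
\end{theorem}

\begin{proof}
Under standard $\lambda$, the pool $(x_1,x_0)$ has the same set of admitted scores as the pool $(x_1,\lambda x_0)$ has under standard $1$. Let
\[
V_\sigma=\E[V(Y,\lambda(1-Y))],\qquad W_\sigma=\E[W(Y,\lambda(1-Y))],
\]
and define $V_r,W_r$ in the same way with $X$ in place of $Y$. The admitted masses of types $1$ and $0$ are then $(V_\sigma+W_\sigma)/2$ and $(V_\sigma-W_\sigma)/(2\lambda)$. Hence
\begin{equation}\label{eq:standard}
U^\lambda_\sigma=\frac{1+1/\lambda}{2}\,V_\sigma+\frac{1-1/\lambda}{2}\,W_\sigma .
\end{equation}
Since $W$ is convex and $Y=\E[X\mid\sigma]$, Jensen's inequality gives $0\le W_\sigma\le W_r$.

The function $\widetilde V(x_1,x_0)=(Dx_1-x_0)^+/(D-1)$ is also convex. By Lemma~\ref{lem:linear} it satisfies $V\le\widetilde V\le\frac{D}{D-1}V$, with $\widetilde V=V$ when $x_1\le Dx_0$. Therefore
\[
V_\sigma\le\E[\widetilde V(Y,\lambda(1-Y))]\le\E[\widetilde V(X,\lambda(1-X))]\le\frac{D}{D-1}V_r .
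\]
With~\eqref{eq:standard}, this proves (a). If the confidence is at most $\lambda D$, the third expression equals $V_r$, which proves (b). If also $\lambda>1$, both coefficients in~\eqref{eq:standard} are positive. An optimal scheme must then have $V_\sigma=V_r$ and $W_\sigma=W_r$, so it admits the same mass of each type as revealing does.
\end{proof}

Part (a) and Observation~\ref{obs:garble} give the upper bound in Theorem~\ref{thm:main}.

\subsection{Optimality of the logistic test}\label{sec:optimal}

The lower bounds rest on an identity that holds for every sealed test: the \emph{number} of students admitted from each pool determines the university's \emph{utility}. By Theorem~\ref{thm:blackwell}, it therefore determines how informative the test is. Define the rejected mass $\overline V$ and the university's gain from rejections $\overline W$ by
\[
\overline V(r)=1+r-V(r),\qquad \overline W(r)=\int(f_0-rf_1)^+=W(r)+1-r.
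\]

\begin{lemma}[Admissions determine utility]\label{lem:identity}
For every sealed test and every $r>0$,
\[
W(r)=\frac{\sqrt r}{2}\int_0^r\frac{V(y)}{y^{3/2}}\,dy,\qquad
\overline W(r)=\frac{\sqrt r}{2}\int_r^\infty\frac{\overline V(y)}{y^{3/2}}\,dy .
\]
Consequently, for all $a,c\ge0$:
\begin{enumerate}
\item[(a)] if $V(y)\ge ay-c$ on $(0,r]$, then $\sqrt{W(r)}\ge\sqrt{ar}-\sqrt c$;
\item[(b)] if $\overline V(y)\ge c-ay$ on $[r,\infty)$, then $\sqrt{\overline W(r)}\ge\sqrt c-\sqrt{ar}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix a score and let $h(y)=f_1\sqrt y-f_0/\sqrt y$. The score is admitted from the pool $(y,1)$ exactly when $h(y)\ge0$. We have $h'(y)=(yf_1+f_0)/(2y^{3/2})\ge0$. Also, $h(y)^+\to0$ as $y\to0$ and $(-h(y))^+\to0$ as $y\to\infty$. Hence
\[
h(r)^+=\int_0^r h'(y)\,\mathbf 1[h(y)\ge0]\,dy,\qquad
(-h(r))^+=\int_r^\infty h'(y)\,\mathbf 1[h(y)<0]\,dy .
\]
Integrating over scores, by Tonelli's theorem, gives both identities.

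The function $(ay-c)/(2y^{3/2})$ has antiderivative $a\sqrt y+c/\sqrt y$. Claim (a) is trivial unless $ar>c$. In that case, since $V\ge0$, we may integrate over $(c/a,r)$ only, and we obtain $W(r)\ge(\sqrt{ar}-\sqrt c)^2$. Claim (b) follows in the same way by integrating over $(r,c/a)$, with $c/0=\infty$.
\end{proof}

We first characterize exact equality.

\begin{theorem}[The least informative neutral test]\label{thm:least}
Let $B>1$. The sealed test $\Lambda_B$ is neutral for every school of confidence at most $B$. Conversely, if a sealed test is neutral for all two-grade schools with odds in $[1/B,B]$, then $\Lambda_B$ is a garbling of it.

In particular, a test $S$ has a sealed garbling that is neutral for all schools of confidence at most $B$ if and only if $D(S)\ge B$.
\end{theorem}

\begin{proof}
The first claim is Theorem~\ref{thm:upper}(b). For the converse, let $V,W$ belong to the neutral test and $V_B,W_B$ to $\Lambda_B$. Take $y,y'\in[1/B,B]$ and $m\in(0,1)$, and consider a school whose two grades have masses proportional to $m(y,1)$ and $(1-m)(y',1)$. It does not gain by merging them, so
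\[
V(my+(1-m)y')\le mV(y)+(1-m)V(y').
\]
Thus $V$ is convex on $[1/B,B]$. Since $V_B$ is affine there, $V-V_B$ is convex there too. Also $V(B)\le1+B=V_B(B)$. Fix $r\in(1/B,B)$.

Suppose first that $V(r)\le V_B(r)$. Convexity gives $V\le V_B$ on $[r,B]$, and the same holds beyond $B$, where $V_B(y)=1+y$. The second identity of Lemma~\ref{lem:identity} gives $\overline W(r)\ge\overline W_B(r)$, that is, $W(r)\ge W_B(r)$.

Suppose instead that $V(r)>V_B(r)$. The subset of $[1/B,B]$ on which $V\le V_B$ is an interval containing $B$, so $V>V_B$ on $[1/B,r]$. Below $1/B$ we have $V\ge0=V_B$. The first identity gives $W(r)\ge W_B(r)$.

Outside $(1/B,B)$ we have $W(r)\ge(r-1)^+=W_B(r)$. Theorem~\ref{thm:blackwell} now proves the converse, and the last claim follows from Observation~\ref{obs:garble}.
\end{proof}

For Theorem~\ref{thm:main}, the function $V$ need not be convex or even continuous. We use a single kind of deviation, in which the school mixes students it knows to be qualified into an existing grade.

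\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:main}]
Let $0<\varepsilon<1$. Suppose that a sealed garbling $S'$ of $S$ satisfies $U_s\le(1+\varepsilon^2)U_r$ for all two-grade schools. We show that $\Lambda_{1/\varepsilon^2}$ is a garbling of $S'$. By Observation~\ref{obs:garble} this forces $\varepsilon^2\ge1/D$, so no guarantee below $1+1/D$ is possible.

Let $V,W$ belong to $S'$. As before, it suffices to compare $W(r)$ with its logistic counterpart for $r\in(\varepsilon^2,1/\varepsilon^2)$. Fix such an $r$, and let $0<y\le r\le y'$. Consider the school whose grades have masses proportional to $(y,1)$ and $(y'-y,0)$. Under revealing, every student with the second grade is admitted. Comparing this with merging the two grades gives
\begin{equation}\label{eq:deviation}
V(y')\le(1+\varepsilon^2)\big(y'-(y-V(y))\big),
\end{equation}
which is trivially true when $y'=y$.

Let $c=\sup_{0<y\le r}(y-V(y))$. Since $0\le V(y)\le2y$, we have $0\le c\le r$. By definition, $V(y)\ge y-c$ on $(0,r]$. Optimizing over $y$ in~\eqref{eq:deviation} gives $V(y')\le(1+\varepsilon^2)y'-c$, so $\overline V(y')\ge1+c-\varepsilon^2y'$ on $[r,\infty)$.

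Write $z=\sqrt r$, $w=\sqrt{W(r)}$ and $\bar w=\sqrt{\overline W(r)}$. The two parts of Lemma~\ref{lem:identity} give
\[
w\ge z-\sqrt c,\qquad \bar w\ge\sqrt{1+c}-\varepsilon z .
\]
Since $w\le z$, the first inequality implies $c\ge(z-w)^2$. The second then implies
\[
(\bar w+\varepsilon z)^2\ge1+(z-w)^2.
\]
Expanding and substituting $\bar w^2=w^2+1-z^2$, we obtain
\begin{equation}\label{eq:key}
w+\varepsilon\bar w\;\ge\;z\Big(1-\frac{\varepsilon^2}2\Big)\;\ge\;z\sqrt{1-\varepsilon^2}.
\end{equation}
By Lemma~\ref{lem:linear}, the corresponding quantities for $\Lambda_{1/\varepsilon^2}$ are
\[
w_*=\frac{z-\varepsilon}{\sqrt{1-\varepsilon^2}},\qquad \bar w_*=\frac{1-\varepsilon z}{\sqrt{1-\varepsilon^2}},\qquad\text{so that}\qquad w_*+\varepsilon\bar w_*=z\sqrt{1-\varepsilon^2}.
\]
The expression $\sqrt W+\varepsilon\sqrt{W+1-r}$ is strictly increasing in $W$. Hence~\eqref{eq:key} gives $W(r)\ge w_*^2$, and Theorem~\ref{thm:blackwell} completes the proof.
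\end{proof}

\subsection{Consequences for access to opportunity}\label{sec:consequences}

The test $\Lambda_B$ has error rate $(1-W(1))/2=1/(\sqrt B+1)$. By Lemma~\ref{lem:public}(b), a public test needs error rate at most $1/(B+1)$ to be neutral for the same schools. If no school is ever more than $99\%$ sure that a student is qualified, a sealed test with about $9\%$ error suffices, while a public test needs at most $1\%$.

The intervention also repairs cases in which the public test of~\cite{ILZ} does harm. Take $p=0.35$, $q=0.8$ and $\delta=0.75$. Their formulas give $U_s/U_r\approx1.48$ with no test and $1.75$ with the public test. The school's confidence is $28/13<3=D$, so after the same test is garbled and sealed, the ratio is exactly $1$. The noise does have a cost. When grades are revealed, the university now earns about $0.155$ per student. Under the public test it earned about $0.178$ from a revealing school, although only $0.100$ from a strategic one.

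Theorem~\ref{thm:main} takes the worst case over schools. For Gaussian tests, nearly the same lower bound already holds for the simplest school, at any fixed prior $p\le 1/2$.

\begin{theorem}\label{thm:square}
Fix a school with accurate grades and $p\le1/2$, and a test with error rate $\eta\in(0,1/2)$. Then:
\begin{itemize}
\item every public garbling has $U_s/U_r\ge1+2\eta$;
\item every sealed garbling has $U_s/U_r\ge1+\eta^2$;
\item if the test is Gaussian, its sealed garbling $\Lambda_{D(S)}$ has $U_s/U_r\le1+\eta^2/(1-2\eta)$.
\end{itemize}
\end{theorem}

We also obtain the exact exponential rate at which a longer test removes inequality.

\begin{corollary}\label{cor:long}
Let $S^n$ consist of $n$ conditionally independent copies of $S$, and suppose that $H=\int\sqrt{f_0f_1}\in(0,1)$. Then $\rho^*(S^n)=1+H^{2n+o(n)}$.
\end{corollary}

In contrast, if $S$ has no conclusive pass, the worst-case ratio under the public test $S^n$ is at least $2$ for every $n$. Both proofs are in Appendix~\ref{app:binary}.

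\section{Limited capacity and many types}

\subsection{Limited capacity}\label{sec:capacity}

Suppose there are finitely many schools, each with a continuum of students. They may differ in size, prior and grades. To avoid ties, assume that $X<1$ almost surely at each school. There are $k$ universities, ranked $1,\dots,k$ by all students, and the top $j$ have total capacity $C_j>0$. Every university sees each student's school, signal and sealed $\Lambda_D$ score. Seats are filled from the best university down, in decreasing order of posterior odds, and no student with odds below $1$ is admitted. School $i$ values a seat at university $j$ at $v_{ij}$, where $v_{i1}\ge\dots\ge v_{ik}\ge v_{i,k+1}=0$.

\begin{theorem}\label{thm:capacity}
In this market, whatever schemes the other schools use:
\begin{enumerate}
\item[(a)] no scheme gives a school more than $D/(D-1)$ times the utility it would get by revealing;
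\item[(b)] no school gets more than $D/(D-1)$ times the utility of an otherwise identical revealing school in the same market.
\end{enumerate}
For a school of confidence at most $D$, both factors are $1$. In particular, revealing is a dominant strategy for such a school.
\end{theorem}

\begin{proof}
Let $N_i(\lambda)$ be the mass of students from school $i$ with posterior odds at least $\lambda$. These odds are finite, and they have no atom in $[1,\infty)$ because the score is continuously distributed and~\eqref{eq:lr} is strictly increasing. So $N_i$ is continuous, non-increasing and tends to $0$. The top $j$ universities admit the students with odds at least
\[
\lambda_j=\min\Big\{\lambda\ge1:\sum_iN_i(\lambda)\le C_j\Big\},
\]
and school $i$ has utility $\sum_j(v_{ij}-v_{i,j+1})N_i(\lambda_j)$. The weights are non-negative, so we may treat each $j$ separately.

Fix a school. Let $N^\sigma$ and $N^r$ be its function $N_i$ under a scheme $\sigma$ and under revealing. Let $\rho=1$ if its confidence is at most $D$, and $\rho=D/(D-1)$ otherwise. Theorem~\ref{thm:upper} gives $N^\sigma\le\rho N^r$ on $[1,\infty)$. Schools in the same market face the same standards, so (b) follows.

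For (a), we must account for the school's effect on the standard. Let $N_-$ be the sum of the other schools' functions. Let $\lambda$ and $\lambda'$ be the values of $\lambda_j$ under revealing and under $\sigma$. If $\lambda'\ge\lambda$, then $N^\sigma(\lambda')\le N^\sigma(\lambda)\le\rho N^r(\lambda)$. If $\lambda'<\lambda$, then $\lambda>1$, so by continuity the capacity is filled exactly under revealing. Hence
\[
N^\sigma(\lambda')\le C_j-N_-(\lambda')\le C_j-N_-(\lambda)=N^r(\lambda).\qedhere
\]
\end{proof}

The same test works for all capacities and seat values, so the agency does not need to know them.

\subsection{Many types}\label{sec:types}

Return to one university with unlimited capacity. Let the type $\theta$ lie in a finite set, and let admitting type $\theta$ be worth $u_\theta\ne0$, with $\bar u=\max_\theta u_\theta>0$. The university admits when its expected utility is non-negative. For $T>0$, let $E_T$ be the test with densities
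\[
f_\theta(s)=\frac{e^{s/u_\theta}}{u_\theta\,(e^{T/u_\theta}-1)},\qquad 0\le s\le T .
\]

\begin{theorem}\label{thm:types}
Let $D=e^{T/\bar u}$. Under the sealed test $E_T$, every school has $U_s\le\frac D{D-1}U_r$. The test is neutral for every school none of whose grades, combined with the score $0$, gives the university positive expected utility.
\end{theorem}

\begin{proof}
Consider a pool with masses $x=(x_\theta)$ and total mass $|x|>0$. The university admits the score $s$ when $G(s)=\sum_\theta x_\theta u_\theta f_\theta(s)$ is non-negative. The densities are chosen so that $G'(s)=\sum_\theta x_\theta f_\theta(s)$, which is the density of the pool's scores. Thus $G$ is increasing, $G(T)-G(0)=|x|$, and the admitted mass is
\[
V(x)=G(T)^+-G(0)^+=\min\{|x|,\widetilde V(x)\},\qquad
\widetilde V(x)=G(T)^+=\Big(\sum_\theta\frac{x_\theta}{1-e^{-T/u_\theta}}\Big)^+ .
\]
The function $\widetilde V$ is convex, and each coefficient in the sum is at most $D/(D-1)$. So $V\le\widetilde V\le\frac D{D-1}V$, with $V=\widetilde V$ when $G(0)\le0$. Jensen's inequality concludes the proof as in Theorem~\ref{thm:upper}.
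\end{proof}

When $u_\theta=\pm1$, this $V$ is that of $\Lambda_D$, so the two tests are equivalent by Lemma~\ref{lem:identity}. In general, $E_T$ has an unusual feature: it is most decisive about the types closest to the margin. A barely qualified student tends to score higher than an outstanding one. The next theorem shows that smooth neutral tests cannot avoid this.

Call a full-support belief $x^\circ$ \emph{regular} if, at all nearby beliefs $x$, the university admits exactly the scores above a cutoff $c(x)$, where $c^\circ=c(x^\circ)$ is interior and $\sum_\theta x^\circ_\theta u_\theta f'_\theta(c^\circ)>0$.

\begin{theorem}\label{thm:unique}
Consider a sealed test with positive, continuously differentiable densities on an interval, and a regular belief $x^\circ$. Suppose the test is neutral for all two-grade schools whose grades induce beliefs in some neighborhood of $x^\circ$. Then, for $s$ near $c^\circ$,
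\[
f_\theta(s)=k_\theta\,h(s)\,e^{a(s)/u_\theta}
\]
for some constants $k_\theta>0$, a positive function $h$ and a strictly increasing function $a$. In particular, if $u_\theta$ takes at least three values, the test does not have monotone likelihood ratios when types are ordered by $u_\theta$.
\end{theorem}

Nevertheless, $E_T$ can be obtained by garbling an ordinary exam.

\begin{corollary}\label{cor:types}
Consider a test of $n$ questions whose answers are i.i.d.\ given the type, with a different answer distribution for each type. It has a sealed garbling under which $U_s\le(1+e^{-\Omega(n)})U_r$ for all schools, as $n\to\infty$.
\end{corollary}

Both proofs are in Appendix~\ref{app:types}.

\section{Further discussion and future directions}

Our results concern the inequality caused by signaling, and they leave several questions open.

First, the two bounds in Theorem~\ref{thm:main} differ by $1/(D(D-1))$. This is small for good tests but large for nearly uninformative ones. The lower bounds are also proved only for two types with utilities $\pm1$. With more types, we do not know the best guarantee that a given test allows.

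Second, equal utility need not mean equal error rates. At the standard $\lambda=1$, a school can be indifferent between revealing and a scheme that admits the same number of students but different ones. By Theorem~\ref{thm:upper}(c), any fixed stricter standard rules this out for schools of confidence at most $D$. It would also be useful to understand the full trade-off between inequality and the university's utility.

Finally, we rely on Assumption~\ref{as:indep} and on a known distribution of scores for each type. A school that can predict which weak students test well has, in effect, seen part of the sealed score. Test preparation and retakes, both raised in~\cite{ILZ}, would make the distribution of scores depend on the school. How much of the guarantee survives these effects is a natural next question.

\appendix

\section{Missing proofs -- Model with two types}\label{app:binary}

\begin{proof}[Proof of Observation~\ref{obs:examples}]
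Let $K=\delta/(1-\delta)$. For the binary test, $\beta_S(\alpha)=K\alpha$ when $\alpha\le1-\delta$. The odds ratio there is $K(1-\alpha)/(1-K\alpha)$, whose infimum is $K$. The range $\alpha\ge1-\delta$ is symmetric.

For the Gaussian test, rescale so that scores are $N(\pm d,1)$ with $\Phi(d)=\delta$. Let $\ell=\ln(\Phi/(1-\Phi))$. The pass mark $c$ has log odds ratio $\ell(d+c)+\ell(d-c)$. Now $\ell'(x)=\nu(x)+\nu(-x)$, where the normal hazard rate $\nu=\Phi'/(1-\Phi)$ is convex~\cite{Sam}. So $\ell'$ is even and convex, and hence non-decreasing in $|x|$. The log odds ratio is therefore minimized at $c=0$, where it equals $2\ln K$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:public}]
(a) Revealing gives $U_r=p$. At each score, the admitted mass of type $0$ is at most that of type $1$. The admitted density is therefore at most $pf_1+\min(pf_1,(1-p)f_0)$, and pooling separately at each score attains this. Thus
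\[
\frac{U_s}{U_r}=1+\int\min\Big(f_1,\frac{1-p}{p}f_0\Big).
\]
This is at least $1+2\eta$ when $p\le1/2$. By monotone convergence it tends to $1+P_1(f_0>0)$ as $p\to0$.

(b) Suppose that $f_1/f_0\in(1/B,B)$ with positive probability. Then for some $r\in(1/B,B)$ the event $1/r<f_1/f_0<B$ has positive probability. Take the school with prior odds $r$ and grade odds $1/B$ and $B$. On this event, revealing gets the low grade rejected, while an uninformative signal gets everyone admitted. Pooling on this event and revealing elsewhere is strictly better than revealing, which contradicts neutrality. So $f_1/f_0\notin(1/B,B)$ almost surely. This implies $\min(f_0,f_1)\le(f_0+f_1)/(B+1)$, and hence $\eta\le1/(B+1)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:finite}]
Let $K$ be the largest likelihood ratio, attained at a score $s^*$ with $P_0(s^*)>0$. Take grades with masses proportional to $(1/K-\varepsilon,1)$ and $(\varepsilon,0)$. In these units, revealing admits mass $\varepsilon$. Merging the grades admits everyone with score $s^*$, a mass of at least $P_0(s^*)$. Now let $\varepsilon\to0$.
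\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:square}]
Garbling cannot lower the error rate, so the first claim follows from Lemma~\ref{lem:public}(a). The third follows from Theorem~\ref{thm:upper}(a) with $D=((1-\eta)/\eta)^2$.

For the second, fix a sealed garbling and let $\gamma=\sup_{y>0}(V(y)-y)/(1+y)$. Since $0\le V(y)\le\min(2y,1+y)$, we have $0\le\gamma\le1/2$. Because $p\le1-p$, the school can form a pool of total mass $p$ with any odds $y$, and reveal the types of all other students. This gives utility $p+p(V(y)-y)/(1+y)$, so $U_s/U_r\ge1+\gamma$.

By the definition of $\gamma$, we have $\overline V(y)\ge(1-\gamma)-\gamma y$ for all $y$. Lemma~\ref{lem:identity}(b) at $r=1$ gives
\[
1-2\eta\;\ge\;\overline W(1)\;\ge\;\big(\sqrt{1-\gamma}-\sqrt\gamma\big)^2\;\ge\;1-2\sqrt\gamma .
\]
Hence $\gamma\ge\eta^2$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:long}]
For any test, $r-W(r)=\int\min(rf_1,f_0)\le H\sqrt r$. For $\Lambda_D$ and $r\in[1/D,D]$, Lemma~\ref{lem:linear} gives
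\[
\frac{r-W(r)}{\sqrt r}=\frac{2\sqrt D-\sqrt r-1/\sqrt r}{D-1}\ge\frac1{\sqrt D}.
\]
By Theorem~\ref{thm:blackwell}, $\Lambda_{1/H^2}$ is a garbling of $S$, so $D(S)\ge H^{-2}$.

Conversely, garbling cannot lower $H$, by the concavity of $(a,b)\mapsto\sqrt{ab}$. So for $D=D(S)$,
\[
H\le H(\Lambda_D)=\int_{-\infty}^\infty\frac{\sqrt D\,e^s}{(1+e^s)(D+e^s)}\,ds=\frac{\sqrt D\,\ln D}{D-1}.
\]
Applying both bounds to $S^n$, for which $H(S^n)=H^n$, gives $D(S^n)=H^{-2n+o(n)}$. The claim follows from Theorem~\ref{thm:main}.
\end{proof}

\section{Missing proofs -- Model with many types}\label{app:types}

\begin{proof}[Proof of Theorem~\ref{thm:unique}]
We work with unnormalized pools $x$ in a small open ball $O$ around $x^\circ$. Let $G(x,s)=\sum_\theta x_\theta u_\theta f_\theta(s)$. By regularity and the implicit function theorem, we can choose $O$ and an interval $I$ around $c^\circ$ such that $\partial_sG>0$ on $O\times I$ and $c(x)$ is the unique zero of $G(x,\cdot)$ in $I$. Moreover, $c$ is continuously differentiable, with $\partial_\theta c=-u_\theta f_\theta(c)/\partial_sG\ne0$.

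Let $Q_\theta(s)$ be the probability that type $\theta$ scores at least $s$. Then $V(x)=\sum_\theta x_\theta Q_\theta(c(x))$, and
\[
\partial_\theta V(x)=Q_\theta(c)+\kappa(x)\,u_\theta f_\theta(c),\qquad
\kappa(x)=\frac{\sum_\theta x_\theta f_\theta(c)}{\sum_\theta x_\theta u_\theta f'_\theta(c)}>0,
\]
where $c=c(x)$. As in Theorem~\ref{thm:least}, neutrality makes $V$ convex on $O$ when $O$ is small enough.

Fix $s$ in the open interval $c(O)$, and let $\Pi_s$ be the hyperplane $\{x:G(x,s)=0\}$. On the non-empty set $O\cap\Pi_s$ the cutoff is $s$, so $V$ is linear there. Take $x,x'$ in this set. The difference between $V$ and its tangent plane at $x$ is non-negative on $O$ and vanishes at $x'$. Its gradient therefore vanishes at $x'$, so $\nabla V(x')=\nabla V(x)$. It follows that $\kappa$ has a constant value $\kappa_s$ on $O\cap\Pi_s$.

By the definition of $\kappa$, the vector $(f_\theta(s)-\kappa_su_\theta f'_\theta(s))_\theta$ is orthogonal to $O\cap\Pi_s$, and hence to $\Pi_s$. So it equals $\mu_s(u_\theta f_\theta(s))_\theta$ for some scalar $\mu_s$. Rearranging,
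\[
\frac{f'_\theta(s)}{f_\theta(s)}=\frac1{\kappa_s}\cdot\frac1{u_\theta}-\frac{\mu_s}{\kappa_s}\qquad\text{for all }\theta .
\]
Since $G(x^\circ,c^\circ)=0$, there are two types with utilities of opposite signs. Solving their two equations shows that $1/\kappa_s$ and $\mu_s/\kappa_s$ are continuous in $s$. Integrating gives the stated form, with $a'(s)=1/\kappa_s>0$.

If $u_\theta$ takes three values, then two of them, say $u_\theta<u_{\theta'}$, have the same sign. Then $1/u_{\theta'}<1/u_\theta$, so $f_{\theta'}/f_\theta$ is strictly decreasing near $c^\circ$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:types}]
For each pair of types, choose an event on which their answer distributions differ. By Hoeffding's inequality, the empirical frequencies of these events yield an estimate of the type that errs with probability $e^{-\Omega(n)}$. Let $M_{\theta\theta'}$ be the probability that type $\theta$ is estimated to be $\theta'$. In the maximum absolute row sum norm, $\|M-\mathrm{Id}\|\le\varepsilon$ for some positive $\varepsilon=e^{-\Omega(n)}$. For large $n$ we have $\varepsilon<1/2$, and so $\|M^{-1}-\mathrm{Id}\|\le2\varepsilon$.

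Let $\underline u=\min_\theta|u_\theta|$, let $T=\frac{\underline u}{2}\ln\frac1{2\varepsilon}$, and let $f_\theta$ be the densities of $E_T$. Each $Tf_\theta$ has average $1$ on $[0,T]$ and varies by a factor of at most $e^{T/\underline u}$. Its values thus lie in $[e^{-T/\underline u},e^{T/\underline u}]$. Define $\phi_{\theta'}=\sum_\theta(M^{-1})_{\theta'\theta}f_\theta$. Then
\[
T\phi_{\theta'}\ge e^{-T/\underline u}-2\varepsilon\,e^{T/\underline u}=0,
\]
and $\phi_{\theta'}$ integrates to $1$ because the rows of $M^{-1}$ sum to $1$.

When the estimate is $\theta'$, the agency reports a draw from $\phi_{\theta'}$. Type $\theta$ then has score density $\sum_{\theta'}M_{\theta\theta'}\phi_{\theta'}=f_\theta$. So $E_T$ is a garbling of the exam, with $T=\Omega(n)$, and Theorem~\ref{thm:types} applies.
\end{proof}

\end{document}
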